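\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}

\title{Spanning Forest, Edge Counting, and the Eigenvectors of Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian spanning forest is a probabilistic counterpart of normalized spectral clustering. The two are linked by a theorem of Duan and Roy, which bounds the distance between their leading eigenvectors in terms of a finite constant $\epsilon$. We give a short deterministic proof. One test vector bounds each connecting probability from below, the fixed number of edges in a tree controls what is left over, and a trace inequality finishes the argument. This gives the stated inequality, with an explicit $\epsilon$ and with $2\sqrt2$ in place of $40$, whenever the node degrees are not all equal. That condition holds almost surely for continuous data under the Gaussian--Cauchy model. We also show that the theorem needs qualification: it can fail for equal degrees, it can fail for the value of $\epsilon$ used in the original proof, and $\epsilon$ may have to grow like $\sqrt n$. Our bound supplies a corrected condition for the convergence of the eigenvectors.
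\end{abstract}

\section{Introduction}

Normalized spectral clustering groups data $y_1,\ldots,y_n$ using a few eigenvectors of a normalized Laplacian $N$ [reviewed by \cite{vonluxburg2007}]. \cite{duanroy2024} proposed a generative model for this algorithm, in which the data are joined by a random spanning forest. Their main result, Theorem 1, compares the eigenvectors of $N$ with those of the matrix $M$ of posterior edge probabilities. Later theory for the model concerns the consistency of the partition \citep{zheng2024}, and we know of no second proof of the eigenvector bound.

The original argument writes $M$ through a regularized inverse of the Laplacian, expands the inverse in a Neumann series, and tunes a scalar to bound the perturbation element-wise. It then invokes a variant of the Davis--Kahan theorem \citep{yu2015} and a tail bound for sub-Gaussian matrices. In this article, we replace the series and the tail bound by a count of edges. A lower bound on each $M_{i,j}$ is easy to find, and the sum of all the $M_{i,j}$'s is known exactly. The lower bounds nearly exhaust this sum, which leaves little room for error. Apart from basic linear algebra, the proof of the bound uses only the matrix-tree theorem.

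The ingredients have a history. The edge probability $M_{i,j}$ is the edge weight times an effective resistance, by Kirchhoff's formula [see \cite{lyonsperes2016}], and the edge count is then the theorem of \cite{foster1949}. \citet[Proposition 5]{vonluxburg2011} approximated resistances by sums of inverse degrees, with an error depending on the spectral gap of the graph. The idea of playing a degree lower bound against Foster's theorem appears in \cite{coppersmith1996} and \citet[Lemma 3.1]{nachmias2022}, and for weighted graphs in \citet[Lemma 2.3]{kusz2026}. These are the closest precedents for our first two steps; see also \cite{meszaros2026} for a coupling of the whole tree with independent neighbor choices. Our third step is the curvature lemma of \citet[Lemma 4.2]{vulei2013}, whose short proof we include. Our contribution is to combine these ideas into an eigenvector bound.

The result comes with a correction. Read with no restriction on the densities and the data, the theorem of Duan and Roy is false. We prove it for all data whose degrees are not all equal, and we show that this exception cannot be dropped. We also give counterexamples to two stronger readings: the one that takes $\epsilon$ from the original proof, and the one that takes $\epsilon$ free of $n$. Section 2 fixes the notation, Section 3 states the results, and the Supplementary Materials contain all the proofs.

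\section{Background}

\subsection{Spectral Clustering and Bayesian Spanning Forest}

Consider the nodes $0,1,\ldots,n$, where $0$ is an auxiliary node. Given a symmetric leaf density $f$, a root density $r$ and a constant $\lambda>0$, define the similarities
\[
A_{i,j}=f(y_i\mid y_j),\qquad A_{0,i}=A_{i,0}=\lambda r(y_i)\qquad (i,j\ge 1,\ i\neq j),
\]
with $A_{i,i}=0$ for all $i$. As in \cite{duanroy2024}, the parameters of $f$ and $r$ are held fixed, and the off-diagonal similarities are positive. Their default choice for $y_i\in\mathbb R^p$, which we call the Gaussian--Cauchy model, is
\[
f(y_i\mid y_j)=(2\pi\sigma_{i,j})^{-p/2}\exp\Big\{-\frac{\|y_i-y_j\|_2^2}{2\sigma_{i,j}}\Big\},\qquad
r(y_i)\propto\Big(1+\frac{\|y_i-\mu\|_2^2}{\gamma^2}\Big)^{-(1+p)/2},
\]
with $\sigma_{i,j}=\tilde\sigma_i\tilde\sigma_j$.

Let $D$ be the diagonal matrix of the degrees $D_i=\sum_jA_{i,j}$, and put
\[
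L=D-A,\qquad W=D^{-1/2}AD^{-1/2},\qquad N=I-W.
\]
For $1\le K\le n$, the columns of $\phi_{1:K}$ are orthonormal eigenvectors for the $K$ smallest eigenvalues of $N$, that is, the $K$ largest of $W$. Ties may be broken in any way.

The posterior of the forest model is a distribution on the spanning trees $\mathcal T$ of the $n+1$ nodes, with probability proportional to $\prod_{(i,j)\in\mathcal T}A_{i,j}$. The connecting probability matrix has $M_{i,j}=\Pr[(i,j)\in\mathcal T\mid y]$ and $M_{i,i}=0$. We write $\xi_1\ge\cdots\ge\xi_{n+1}$ for its eigenvalues and $\Psi_1,\ldots,\Psi_{n+1}$ for matching orthonormal eigenvectors. Following the source, we assume $\xi_K>\xi_{K+1}$; otherwise, the bounds below are read as $+\infty$.

\subsection{The Inequality of Duan and Roy}

Theorem 1 of \cite{duanroy2024} asserts that, for some orthogonal $K\times K$ matrix $R$ and some finite $\epsilon>0$,
\begin{equation}\label{eq:dr}
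\|\Psi_{1:K}-\phi_{1:K}R\|_F\le\frac{40\sqrt{K(n+1)}}{\xi_K-\xi_{K+1}}\,\max_{i,j}\Big\{(1+\epsilon)(D_i^{-1/2}-D_j^{-1/2})^2A_{i,j}\Big\}
\end{equation}
holds with probability at least $1-\exp(-n)$. No distribution is specified for the data. In their proof, $\epsilon$ is any upper bound on the data-dependent quantity
\begin{equation}\label{eq:epsE}
\epsilon_E=\max_{i,j}|E_{i,j}|,\qquad E=D^{1/2}\{L+J/(n+1)^2\}^{-1}D^{1/2}-I,
\end{equation}
where $J$ is the matrix of ones.

\section{Theoretical Properties}

\subsection{Closeness of Eigenvectors}

Let $H_{i,j}=(D_i^{-1/2}-D_j^{-1/2})^2A_{i,j}$, and define
\[
\Delta=\max_{i,j}H_{i,j},\qquad
\delta=\max_{i\ge1}\sum_{j\ge1}H_{i,j},\qquad
\rho=\max_{i,j}\frac{A_{i,j}}{D_i},\qquad
m=\max_{i,j}M_{i,j}.
\]
The maximum in \eqref{eq:dr} is $(1+\epsilon)\Delta$, and $\Delta=0$ exactly when all the degrees are equal. Directly from the definitions, $\Delta\le\rho$, $\delta\le n\Delta$ and $n\rho\ge1$.

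\begin{theorem}\label{thm:main}
For every data set, there is an orthogonal $R\in\mathbb R^{K\times K}$ such that
\begin{equation}\label{eq:main}
\|\Psi_{1:K}-\phi_{1:K}R\|_F\le\frac{2\sqrt2}{\xi_K-\xi_{K+1}}\Big\{\sqrt n\,\Delta+\sqrt K\,\delta+\sqrt{m(n\rho-1)}\Big\}.
\end{equation}
In particular, if $D_0,\ldots,D_n$ are not all equal, then \eqref{eq:dr} holds, even with $2\sqrt2$ in place of $40$, for
\[
\epsilon=\epsilon^*:=\frac{\delta+\sqrt{m(n\rho-1)}}{\sqrt n\,\Delta}\in(0,\infty).
\]
\end{theorem}

The probabilistic form of the statement follows.

\begin{corollary}\label{cor:prob}
Suppose that $\Pr(D_0=\cdots=D_n)=0$. This is the case in the Gaussian--Cauchy model whenever $n\ge2$ and $(y_1,\ldots,y_n)$ has a joint density. Then \eqref{eq:dr} holds with probability one for $\epsilon=\epsilon^*$. It also holds with probability at least $1-\exp(-n)$ for a finite non-random $\epsilon$, which depends on $n$, the model and the distribution of the data.
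\end{corollary}

\begin{remark}\label{rem:size}
When $\Delta>0$, the mere existence of a data-dependent $\epsilon$ says little, because the left-hand side of \eqref{eq:dr} is bounded. The content of Theorem \ref{thm:main} is the explicit bound \eqref{eq:main}. For fixed $K$ and an eigengap bounded away from zero, it shows that the eigenvectors converge provided that
\[
\rho,\,m=O(n^{-\kappa})\ \text{ for some }\kappa>1/2,\qquad\text{and}\qquad\delta\to0.
\]
These conditions can be checked from the similarities, since for $n\ge2$
\begin{equation}\label{eq:check}
m\le\max_{i\ne j}\frac{2A_{i,j}}{\sum_k\min(A_{i,k},A_{j,k})},\qquad
\delta\le\max_{i,j\ge1}\big(1-\sqrt{D_i/D_j}\big)^2 .
\end{equation}
For example, suppose the off-diagonal similarities lie between two positive constants, so that $\rho,m=O(1/n)$. If $D_i/D_j=1+O(n^{-1/4})$ uniformly over $i,j\ge1$, the braces in \eqref{eq:main} are $O(n^{-1/2})$. If also $D_0/D_1$ stays away from $1$, then $\Delta$ has order $1/n$ and $\epsilon^*=O(1)$.
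\end{remark}

We can also express the bound through the constant of the original proof.

\begin{corollary}\label{cor:E}
For every data set and every $\epsilon\ge\epsilon_E$, the matrix $R$ of Theorem \ref{thm:main} satisfies
\[
\|\Psi_{1:K}-\phi_{1:K}R\|_F\le\frac{2\sqrt2}{\xi_K-\xi_{K+1}}\Big\{3\sqrt{n(1+\epsilon)}\,\rho+\sqrt K\,\delta\Big\}.
\]
Moreover, \eqref{eq:dr} holds for this $\epsilon$ if $\Delta>0$ and $1+\epsilon\ge\max\{\sqrt n/7,\ \rho^2/(3\Delta)^2\}$.
\end{corollary}

\subsection{Necessity of the Qualifications}

We first show that the case of equal degrees has to be excluded, and that $\epsilon^*$ cannot in general be replaced by $\epsilon_E$.

\begin{theorem}\label{thm:regular}
Let $n\ge4$ and $K=1$.

1) There are a symmetric density $f$, a positive density $r$ and a $\lambda>0$ such that, for independent uniform data on an interval, the following has probability greater than $1/(2e)>\exp(-n)$: inequality \eqref{eq:dr} fails for every $R$ and every finite $\epsilon$.

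2) In the Gaussian--Cauchy model with $p=1$, there are parameter values and a non-empty open set of data on which \eqref{eq:dr} with $\epsilon=\epsilon_E$ fails for every $R$.
\end{theorem}

Next, we show that $\epsilon$ cannot be free of $n$.

\begin{theorem}\label{thm:limit}
In the Gaussian--Cauchy model with $p=1$, fix $\lambda,\mu,\gamma$ and a common scale $\sigma_{i,j}=\sigma$, and let $K=1$. There is a density such that, for independent data drawn from it, almost surely
\[
\rho=O(1/n),\qquad\liminf_{n\to\infty}(\xi_1-\xi_2)>0,\qquad\liminf_{n\to\infty}\min_{R=\pm1}\|\Psi_1-\phi_1R\|_2>0.
\]
In this example, \eqref{eq:dr} requires $\epsilon\ge c\sqrt n$ for some $c>0$ and all large $n$, while $\epsilon^*\le\sqrt n+O(1)$.
\end{theorem}

Thus $\epsilon^*$ has the best possible order here. The example also shows that the condition $\rho=O(n^{-\kappa})$ with $\kappa>1/2$, suggested in the remark after the original theorem, does not by itself give convergence. Neither of the last two terms in \eqref{eq:main} can be deleted: $\sqrt{m(n\rho-1)}$ is the only non-zero term when the degrees are equal, and $\sqrt K\delta$ is the only term that does not tend to zero in Theorem \ref{thm:limit}.

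\begin{remark}
These counterexamples correspond to two gaps in Step 3 of the original proof. There, the elements of $E$ are replaced by $\pm\epsilon$ inside an absolute value, which controls only one side of the expression. Afterward, an element-wise bound is turned into an operator norm bound at a cost of order $\sqrt n$. This needs cancellation, such as independent centered elements would provide; for the matrix $J$ the cost is $n+1$.
\end{remark}

\section{Discussion}

The proof explains why the forest model resembles spectral clustering. Counting edges forces $M_{i,j}$ to be near $A_{i,j}/D_i+A_{i,j}/D_j$ in aggregate when $\rho$ is small. This is twice the arithmetic mean of the two random-walk transition probabilities along the edge, whereas $W_{i,j}$ is their geometric mean. The matrix $H$ records the difference, and it is small when neighboring points have similar degrees. Our counterexamples concern eigenvectors only, and do not show that the two methods partition the data differently. It would be useful to know when the partitions agree even though $\delta$ does not vanish.

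\appendix
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Proof of the Bounds}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\noindent{\bf 1. Bound each connecting probability from below.}

Fix $i\ne j$. Let $L_0$ and $b$ be the matrix $L$ and the vector $e_i-e_j$ with index $0$ deleted. Since $x'Lx=\sum_{k<l}A_{k,l}(x_k-x_l)^2$, the matrix $L_0$ is positive definite. The matrix-tree theorem \citep{chaiken1978} states that $\det L_0=\sum_{\mathcal T}\prod_{(k,l)\in\mathcal T}A_{k,l}$ for any non-negative symmetric weights. Applying it with and without the edge $(i,j)$,
\[
1-M_{i,j}=\frac{\det(L_0-A_{i,j}bb')}{\det L_0}=1-A_{i,j}\,b'L_0^{-1}b .
\]
By the Cauchy--Schwarz inequality and its equality case,
\begin{equation}\label{eq:var}
M_{i,j}=\max_{x\text{ non-constant}}\frac{A_{i,j}(x_i-x_j)^2}{x'Lx},
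\end{equation}
where we need not impose $x_0=0$, as the ratio is unchanged by adding a constant to $x$.

Take $x=D_je_i-D_ie_j$. Then $x'Lx=D_iD_j(D_i+D_j+2A_{i,j})\le(1+\rho)D_iD_j(D_i+D_j)$, so
\begin{equation}\label{eq:lower}
(1+\rho)M_{i,j}\ \ge\ \frac{A_{i,j}}{D_i}+\frac{A_{i,j}}{D_j}\ =\ 2W_{i,j}+H_{i,j}.
\end{equation}

\medskip
\noindent{\bf 2. Bound the remainder by counting edges.}

Let $Z=M-(2W+H)/(1+\rho)$. By \eqref{eq:lower}, $0\le Z_{i,j}\le m$. The elements of $M$ sum to $2n$, because every spanning tree has $n$ edges. Those of $2W+H$ sum to $2(n+1)$, because $\sum_jA_{i,j}/D_i=1$. Therefore,
\begin{equation}\label{eq:Z}
\|Z\|_F^2\le m\sum_{i,j}Z_{i,j}=m\Big\{2n-\frac{2(n+1)}{1+\rho}\Big\}\le2m(n\rho-1).
\end{equation}

\medskip
\noindent{\bf 3. Compare the eigenvectors through a trace.}

Write $\Psi=\Psi_{1:K}$, $\phi=\phi_{1:K}$ and $X=\Psi\Psi'-\phi\phi'$. Take a singular value decomposition $\phi'\Psi=U\operatorname{diag}(s_1,\ldots,s_K)V'$, and let $R=UV'$. Since $0\le s_k\le1$,
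\begin{equation}\label{eq:rot}
\|\Psi-\phi R\|_F^2=2\sum_k(1-s_k)\le2\sum_k(1-s_k^2)=\|X\|_F^2 .
\end{equation}
The numbers $t_k=\|\phi'\Psi_k\|_2^2$, $k=1,\ldots,n+1$, lie in $[0,1]$ and sum to $K$. Hence $\sum_{k>K}t_k=\sum_{k\le K}(1-t_k)=\|X\|_F^2/2$, and
\[
\tr(MX)=\sum_{k\le K}\xi_k(1-t_k)-\sum_{k>K}\xi_kt_k\ge\tfrac12(\xi_K-\xi_{K+1})\|X\|_F^2 .
\]
If $B$ is any symmetric matrix with leading eigenvectors $\phi$, the same calculation with the roles exchanged gives $\tr(BX)\le0$. Thus
\begin{equation}\label{eq:curv}
\tfrac12(\xi_K-\xi_{K+1})\|X\|_F^2\le\tr\{(M-B)X\}.
\end{equation}

Choose $B=2W/(1+\rho)$, so that $M-B=H/(1+\rho)+Z$. Row and column $0$ of $H$ together have Frobenius norm at most $\sqrt{2n}\,\Delta$. The rest of $H$ has operator norm at most its largest row sum $\delta$, and $X$ has rank at most $2K$. With \eqref{eq:Z}, this gives
\[
\tr\{(M-B)X\}\le\Big\{\sqrt{2n}\,\Delta+\sqrt{2K}\,\delta+\sqrt{2m(n\rho-1)}\Big\}\|X\|_F .
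\]
Combining this with \eqref{eq:rot} and \eqref{eq:curv} proves \eqref{eq:main}.

If the degrees are not all equal, then $\Delta>0$, and the braces in \eqref{eq:main} are at most $\sqrt{Kn}\,(1+\epsilon^*)\Delta$. Also $\epsilon^*>0$, since $n\rho=1$ would force $D_i=nA_{i,j}=D_j$ for all $i\ne j$. \hfill$\square$

\subsection{Proof of Corollaries \ref{cor:prob} and \ref{cor:E}, and of the Bounds in Remark \ref{rem:size}}

\noindent{\bf Proof of Corollary \ref{cor:prob}.}
Almost surely $\Delta>0$, so $\epsilon^*$ is finite and \eqref{eq:dr} holds for every $\epsilon\ge\epsilon^*$. For a non-random constant, take the $\{1-\exp(-n)\}$-quantile of $\epsilon^*$. In the Gaussian--Cauchy model,
\[
D_0-D_1=\sum_{i\ge2}\{\lambda r(y_i)-f(y_1\mid y_i)\}
\]
is real analytic on $\mathbb R^{np}$. It becomes positive as $\|y_1\|_2\to\infty$ with the other points fixed. It is therefore not identically zero, and its zero set has Lebesgue measure zero. \hfill$\square$

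\medskip
\noindent{\bf Proof of Corollary \ref{cor:E}.}
Let $\tilde L=L+J/(n+1)^2$. In \eqref{eq:var} we may center $x$, so that $x'Lx=x'\tilde Lx$. By \eqref{eq:epsE}, $|(\tilde L^{-1})_{k,l}|\le(1+\epsilon)(D_kD_l)^{-1/2}$. The Cauchy--Schwarz inequality now gives
\[
M_{i,j}\le A_{i,j}(e_i-e_j)'\tilde L^{-1}(e_i-e_j)\le(1+\epsilon)A_{i,j}(D_i^{-1/2}+D_j^{-1/2})^2\le4(1+\epsilon)\rho .
\]
Hence $\sqrt{m(n\rho-1)}\le2\sqrt{n(1+\epsilon)}\,\rho$, and the first claim follows from \eqref{eq:main} and $\Delta\le\rho$. Under the additional condition, using $\delta\le n\Delta$, the three terms in \eqref{eq:main} are at most $1$, $7$ and $6$ times $\sqrt{Kn}\,(1+\epsilon)\Delta$. Since $14\cdot2\sqrt2<40$, we obtain \eqref{eq:dr}. \hfill$\square$

\medskip
\noindent{\bf Proof of \eqref{eq:check}.}
The bound on $m$ follows from \eqref{eq:var} and
\[
x'Lx\ge\sum_{k\ne i,j}\{A_{i,k}(x_i-x_k)^2+A_{j,k}(x_j-x_k)^2\}\ge\tfrac12(x_i-x_j)^2\sum_k\min(A_{i,k},A_{j,k}).
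\]
The bound on $\delta$ follows by summing $H_{i,j}=(A_{i,j}/D_i)(1-\sqrt{D_i/D_j})^2$ over $j\ge1$. \hfill$\square$

\section{Proof of the Counterexamples}

\subsection{Proof of Theorem \ref{thm:regular}}

\noindent{\bf 1. Construct a graph with equal degrees and unequal row sums in $M$.}

Split the nodes into the groups $\{1,2\}$ and $\{0,3,\ldots,n\}$. For some $c>0$, let the weight be $(n-1)c$ within the first group, $2c$ within the second, and $c$ across. Every degree is $2(n-1)c$, so $\Delta=0$ and $\phi_1\propto(\sqrt{D_i})_i$ is constant. By the Perron--Frobenius theorem, $\xi_1>\xi_2$. The right-hand side of \eqref{eq:dr} is thus zero for every finite $\epsilon$.

For $i\neq j$ in one group, $e_i-e_j$ is an eigenvector of $L$ with eigenvalue $D_i+A_{i,j}$, so \eqref{eq:var} gives $M_{i,j}=2A_{i,j}/(D_i+A_{i,j})$. This equals $2/3$ in the first group and $2/n$ in the second. The edges across the groups have total probability
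\[
n-\frac23-\binom{n-1}2\frac2n=\frac73-\frac2n,
\]
shared equally by nodes $1$ and $2$. Row $1$ of $M$ therefore sums to $11/6-1/n$. The average row sum is $2n/(n+1)$, and
\[
\frac{2n}{n+1}-\Big(\frac{11}6-\frac1n\Big)=\frac{(n-2)(n-3)}{6n(n+1)}>0 .
\]
Hence $\phi_1$ is not an eigenvector of $M$, and the left-hand side of \eqref{eq:dr} is positive for $R=\pm1$.

\medskip
\noindent{\bf 2. Obtain the graph from uniform data.}

Take the sample space $[0,n-1]$, $c=1/(2n-3)$ and $\lambda=1$. Let $f(y\mid\tilde y)$ equal $(n-1)c$, $c$ or $2c$, according as both, one or neither of $y,\tilde y$ lie in $[0,1]$. Let $r$ equal $c$ on $[0,1]$ and $2c$ elsewhere. Each of these integrates to one, and $f$ is symmetric. Up to relabeling, the graph of Step 1 arises when exactly two data points lie in $[0,1]$. For independent uniform data, this has probability
\[
\binom n2\frac1{(n-1)^2}\Big(1-\frac1{n-1}\Big)^{n-2}>\frac1{2e},
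\]
which proves part 1).

\medskip
\noindent{\bf 3. Obtain the graph from the Gaussian--Cauchy model.}

Let $c=(2\pi)^{-1/2}$ and $u=\{\log(2n-2)/(2n-2)\}^{1/2}$. Choose
\[
\tilde\sigma_1=\tilde\sigma_2=\frac1{n-1},\qquad\tilde\sigma_3=\cdots=\tilde\sigma_n=\frac12,\qquad\mu=0,\qquad\gamma=u,\qquad\lambda=2\pi uc .
\]
At $y=(u,u,0,\ldots,0)$, the leaf density equals $(n-1)c$ and $2c$ within the two groups, and $c\sqrt{2n-2}\,e^{-(n-1)u^2}=c$ across. Also $\lambda r(u)=c$ and $\lambda r(0)=2c$. This is the graph of Step 1. The leading eigenvalues of $M$ and $W$ are simple, so $\min_{R=\pm1}\|\Psi_1-\phi_1R\|_2$ is continuous in $y$. So is the right-hand side of \eqref{eq:dr} with $\epsilon=\epsilon_E$. The strict violation therefore persists in a neighborhood, which proves part 2). \hfill$\square$

\subsection{Proof of Theorem \ref{thm:limit}}

\noindent{\bf 1. Reduce to a $2\times2$ matrix.}

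Fix $q_1>q_2>0$ with $q_1+q_2=1$. Draw the data from $\sum_{a=1}^2q_a\text{Uniform}(a,a+\eta)$, with $\eta\in(0,1)$ to be chosen. For $a,b\in\{1,2\}$, put $k_{a,b}=f(a\mid b)$ and $d_a=\sum_bk_{a,b}q_b$. Since $k_{1,1}=k_{2,2}>k_{1,2}$, we have $d_1>d_2$. We write $x_n\approx\tilde x_n$ if $\limsup_n|x_n-\tilde x_n|\le C\eta$ almost surely, for a constant $C$ free of $\eta$.

For distinct data points $i,j$ in components $a,b$, the Lipschitz continuity of $f$ and the strong law for the component counts give $A_{i,j}\approx k_{a,b}$ and $D_i/n\approx d_a$, uniformly in $i,j$. All off-diagonal similarities lie between two positive constants. Hence $\rho=O(1/n)$, $m=O(1/n)$ by \eqref{eq:check}, and $\|Z\|_F=O(n^{-1/2})$ by \eqref{eq:Z}.

Let $Q$ be the $(n+1)\times2$ matrix whose columns are the indicators of the two components, scaled to unit length. Define
\[
\bar M_{a,b}=\sqrt{q_aq_b}\,k_{a,b}(d_a^{-1}+d_b^{-1}),\qquad
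v=\frac{(\sqrt{q_1d_1},\sqrt{q_2d_2})'}{\sqrt{q_1d_1+q_2d_2}} .
\]
For distinct $i,j\ge1$, we have $n(M-Z)_{i,j}\approx n(Q\bar MQ')_{i,j}$ uniformly. The remaining $O(n)$ elements of both matrices are $O(1/n)$. Using also $\phi_1\propto(\sqrt{D_i})_i$, taken positive, we get
\[
\|M-Q\bar MQ'\|_F\approx0,\qquad\|\phi_1-Qv\|_2\approx0 .
\]

\medskip
\noindent{\bf 2. Separate the two eigenvectors.}

Writing $d_a^{-1}+d_b^{-1}=2(d_ad_b)^{-1/2}+(d_a^{-1/2}-d_b^{-1/2})^2$ gives
\[
\bar Mv=2v+h\,(v_2,v_1)',\qquad h=\sqrt{q_1q_2}\,k_{1,2}(d_1^{-1/2}-d_2^{-1/2})^2>0 .
\]
As $v_1>v_2>0$, the vector $v$ is not an eigenvector of $\bar M$. The matrix $\bar M$ has positive elements, so its leading eigenvalue is positive and simple, with a unit eigenvector $w\ne\pm v$. Thus $Q\bar MQ'$ has leading eigenvector $Qw$ and an eigengap $g>0$, where $g$, $v$ and $w$ are free of $n$ and $\eta$.

Weyl's inequality gives $\xi_1-\xi_2\approx g$. Applying \eqref{eq:rot} and \eqref{eq:curv} with $B=Q\bar MQ'$ and with $Qw$ in place of $\phi$,
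\[
\min_{R=\pm1}\|\Psi_1-QwR\|_2\le\frac{2\|M-Q\bar MQ'\|_F}{\xi_1-\xi_2}.
\]
For small $\eta$, it follows that $\min_R\|\Psi_1-\phi_1R\|_2\approx\min_R\|w-vR\|_2>0$. Fixing a small enough $\eta$ makes both lower limits in the theorem positive.

Finally, $\Delta\le\rho=O(1/n)$, so the right-hand side of \eqref{eq:dr} is $O\{(1+\epsilon)/\sqrt n\}$. This forces $\epsilon\ge c\sqrt n$ for large $n$. Since $d_1\ne d_2$, we also have $\liminf_n n\Delta>0$ for small $\eta$. Together with $\delta\le n\Delta$ and $m(n\rho-1)=O(1/n)$, this gives $\epsilon^*\le\sqrt n+O(1)$. \hfill$\square$

\end{document}
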